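# A short vector labeling proof of a discrete zero point theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of van der Laan, Talman and Yang states that a function from $\mathbb Z^n$ to $\mathbb R^n$ has a zero if it is simplicially local gross direction preserving and satisfies a certain condition on the boundary of a box. We give a short constructive proof that uses only linear algebra and the basic properties of a triangulation. We surround the box by one layer of lattice points, labeled with inward normals, and follow a single path of $n$-dimensional simplices. No fixed point theorem or Sperner-type lemma is invoked, and the dimension never changes. The same path also proves their existence theorem for discrete complementarity problems, under its original direction preserving and boundary hypotheses.

**Keywords:** Discrete zero point, integral triangulation, vector labeling, direction preserving function, discrete complementarity

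**AMS subject classification:** 47H10, 55M20, 90C33.

## 1 Introduction

Given a function $f:\mathbb Z^n\to\mathbb R^n$, we ask for a lattice point $x^*$ with
$$f(x^*)=0.$$
Such a point is a *discrete zero point* of $f$. Existence theorems for this problem combine a boundary condition with a substitute for continuity. Iimura [7] proposed the direction preserving property as such a substitute; see also Iimura, Murota and Tamura [8] and Chen and Deng [1]. Yang [18] introduced the weaker requirement that values of $f$ at neighboring points have a nonnegative inner product. Van der Laan, Talman and Yang [12, Theorem 3.2] imposed this requirement only within the simplices of one triangulation, and proved existence under a general boundary condition. Their result is the subject of this paper.

Two methods of proof are in use. The first extends $f$ piecewise linearly and applies a fixed point theorem, as in [8]; see Murota [15] for a survey. This is brief, but it leaves the existence argument to Brouwer's theorem. The usual elementary proof of that theorem in turn needs Sperner's lemma, an induction on the dimension, a sequence of subdivisions and a limit. The second method, used in [11], [12] and [13], is a simplicial algorithm. In [12] the algorithm moves among $3^n-1$ regions of varying dimension, each with its own system of lexicographic inequalities, and has separate steps for raising and lowering the dimension.

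Our aim is a proof that depends on neither Brouwer's theorem nor a variable dimension algorithm. We add one layer of lattice points around the box and label each new point with the vector leading to the nearest point of the box. The enlarged box then has exactly one entrance, which can be written down directly. From there, one kind of pivot step on the given triangulation leads to a solution. The two hypotheses on $f$ are needed only at the end, once each.

The ingredients are classical, and our contribution is the way they are combined for this theorem. The path argument is due to Lemke and Howson [14], and its use with vector labels goes back to Scarf [17]. Following the preimage of a generic ray from the boundary is the idea of Hirsch [6] and of Eaves and Scarf [3]. An artificial outer layer appears in Kuhn [9], and one with different labels is used for the antipodal theorem in [12, Section 4]. Our labels are related to the normal map of Eaves [2] and Robinson [16]. Lemma 2.4 below is essentially the piecewise linear case of the stationary point theorem of Hartman and Stampacchia [5], and is close to the labeling theorems in [4] and [10]. We prove it from scratch. The inner product computations that conclude Sections 3 and 4 are those of [12, Lemmas 2.3 and 5.5].

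Section 2 constructs the path. Section 3 proves the zero point theorem and gives an example. Section 4 treats the complementarity problem. The antipodal theorem of [12] is not considered here.

## 2 A method for finding a stationary simplex

A *cell* is a cube $a+[0,1]^n$ with $a\in\mathbb Z^n$. An *integral triangulation* $\mathcal T$ of $\mathbb R^n$ is a locally finite family of $n$-simplices covering $\mathbb R^n$, such that any two are disjoint or meet in a common face, and each has integral vertices and lies in a cell. We fix such a triangulation throughout. Two lattice points, possibly equal, are *simplicially connected* if they are vertices of one simplex of $\mathcal T$.

**Definition 2.1** *A function $f:\mathbb Z^n\to\mathbb R^n$ is* simplicially local gross direction preserving *with respect to $\mathcal T$ if $f(x)\cdot f(y)\ge0$ whenever $x$ and $y$ are simplicially connected.*

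Let $m,M\in\mathbb Z^n$ satisfy $m_i<M_i$ for all $i$, let $e=(1,\dots,1)$, and put
$$C=\{z\in\mathbb R^n\mid m\le z\le M\},\qquad B=\{z\in\mathbb R^n\mid m-e\le z\le M+e\}.$$
Both boxes are unions of cells, so $\mathcal T$ triangulates both. We call the simplices of $\mathcal T$ in $B$ *rooms*. A facet of a room belongs to exactly one room if it lies in the boundary of $B$, and to exactly two otherwise.

In this section $f:C\cap\mathbb Z^n\to\mathbb R^n$ is arbitrary. Define $q:\mathbb R^n\to\mathbb R^n$ by
$$q_i(z)=\begin{cases}m_i-z_i&\text{if } z_i<m_i,\\ 0&\text{if } m_i\le z_i\le M_i,\\ M_i-z_i&\text{if } z_i>M_i.\end{cases}$$
This function is affine on every cell and vanishes exactly on $C$. Give each lattice point $x\in B$ the *label*
$$\ell(x)=\begin{cases}f(x)&\text{if } x\in C,\\ q(x)&\text{if } x\notin C.\end{cases}$$
Choose a vector $w$, with all components positive, that is not a linear combination of fewer than $n$ labels. This is possible because finitely many proper subspaces cannot cover the open positive orthant. A facet of a room is a *door* if $w$ is a nonnegative combination of the labels of its $n$ vertices.

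**Lemma 2.2** *Exactly one door lies in the boundary of $B$.*

**Proof:** The vertices of a boundary facet $\tau$ are labeled by $q$, which is affine on $\tau$. Hence $\tau$ is a door if and only if $q(z)=tw$ for some $z\in\tau$ and $t>0$. Since $w$ is positive, this equation is equivalent to $z=m-tw$. The ray $\{m-tw\mid t>0\}$ meets the boundary of $B$ in exactly one point, so a boundary door exists. If there were two, this point would lie in a common face with fewer than $n$ vertices, contrary to the choice of $w$. $\square$

Call a room *balanced* if some convex combination of the labels of its vertices is zero.

**Lemma 2.3** *A room that has a door is balanced or has exactly two doors.*

**Proof:** Let the vertices be $x^0,\dots,x^n$, with the given door opposite $x^0$. Write $w=\sum_j\lambda_j\ell(x^j)$ with $\lambda\ge0$ and $\lambda_0=0$. By the choice of $w$, the coefficients $\lambda_1,\dots,\lambda_n$ are positive and $\ell(x^1),\dots,\ell(x^n)$ form a basis. So there is a unique $\mu=(\mu_0,\dots,\mu_n)$ with
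$$\mu_0=1,\qquad \sum_{j=0}^n\mu_j\ell(x^j)=0,\tag{2.1}$$
and the coefficient vectors that represent $w$ are exactly $\lambda+t\mu$, $t\in\mathbb R$.

If $\mu\ge0$, the room is balanced. Otherwise $\lambda+t\mu\ge0$ holds exactly on an interval $0\le t\le t^*$, where $0<t^*<\infty$. Inside this interval all coefficients are positive. At $t^*$ some coefficient with index $j\ge1$ vanishes, and only one does, by the choice of $w$. The facet opposite $x^j$ is therefore the only other door. $\square$

The algorithm is now as follows.

> **Initial Step:** Enter $B$ through the door of Lemma 2.2.
>
> **Main Step:** Solve (2.1) in the room just entered. If $\mu\ge0$, stop. Otherwise leave through the other door and repeat.

Regard the rooms and the exterior of $B$ as the nodes of a finite graph whose edges are the doors. The algorithm starts at a node of degree one and passes only through nodes of degree two, so it never returns to a node. Hence it stops, and it stops in a balanced room.

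**Lemma 2.4** *There are a nonempty set $S\subset C$ of vertices of one simplex of $\mathcal T$ and weights $\mu_x>0$, $x\in S$, such that $u=\sum_{x\in S}\mu_xf(x)$ satisfies, for every $i$,*
$$u_i>0\ \Longrightarrow\ x_i=M_i\ \text{ for all }x\in S,\qquad u_i<0\ \Longrightarrow\ x_i=m_i\ \text{ for all }x\in S.\tag{2.2}$$

**Proof:** In the last room we have $\sum_x\mu_x\ell(x)=0$, where $x$ runs over the vertices and the weights are nonnegative and scaled to sum to one. Let $S$ consist of the vertices in $C$ with positive weight, and put $z=\sum_x\mu_xx$. Since $q$ is affine on the room and vanishes on $C$, the equation reads
$$u+q(z)=0.$$
If $u_i>0$, then $z_i>M_i$, so some vertex has $i$th coordinate $M_i+1$. The room lies in a cell, so all its vertices have $i$th coordinate at least $M_i$. Thus $x_i=M_i$ on $S$. The case $u_i<0$ is symmetric.

If $S$ were empty, then $u=0$ and hence $z\in C$. But some vertex of positive weight would lie outside $C$, say with $i$th coordinate $M_i+1$ (the case $m_i-1$ is symmetric). All other vertices have $i$th coordinate at least $M_i$, so $z_i>M_i$, a contradiction. $\square$

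## 3 The convergence condition and the existence theorem

For $x\in\mathbb Z^n$, let $N(x)$ be the set of lattice points simplicially connected to $x$. The following condition is Assumption 3.1 of [12], except that we allow $m_i<M_i$ in place of $m_i<M_i-1$.

**Assumption 3.1** *There are $m,M\in\mathbb Z^n$, with $m_i<M_i$ for all $i$, such that the following holds for every lattice point $x$ of $C=\{z\mid m\le z\le M\}$ and every index $i$. Write $Y=\{y\in N(x)\cap C\mid y_i=x_i\}$.*

*(i) If $x_i=m_i$, then $f_i\ge0$ on $Y$, or there is an index $j$ such that $f_j<f_i$ on $Y$.*

*(ii) If $x_i=M_i$, then $f_i\le0$ on $Y$, or there is an index $j$ such that $f_j>f_i$ on $Y$.*

**Theorem 3.2** *Let $f:\mathbb Z^n\to\mathbb R^n$ be simplicially local gross direction preserving with respect to an integral triangulation $\mathcal T$, and let $f$ satisfy Assumption 3.1. Then $f$ has a discrete zero point in $C$, and the algorithm of Section 2 finds one in finitely many steps.*

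**Proof:** Take $S$ and $u$ from Lemma 2.4 and fix $x\in S$. Suppose that $u\ne0$, and choose $i$ with $|u_i|$ maximal. If $u_i>0$, then (2.2) gives $x_i=M_i$ and $S\subseteq Y$. Summing the inequalities in (ii) over $S$ with the positive weights yields $u_i\le0$, or $u_j>u_i$ for some $j$. Both are impossible. If $u_i<0$, then (i) yields in the same way $u_i\ge0$, or $u_j<u_i$ for some $j$, and again both are impossible.

Hence $u=0$, and Definition 2.1 gives
$$0=u\cdot f(x)=\sum_{y\in S}\mu_y\,f(y)\cdot f(x)\ \ge\ \mu_x\,f(x)\cdot f(x).$$
Therefore $f(x)=0$. $\square$

As an example, take $f(x)=(1-x_1,\,x_1-x_2)$, and cut each cell of $\mathbb R^2$ along its diagonal in direction $(1,1)$. Each component of $f$ is an integer and changes by at most one along an edge, so Definition 2.1 is satisfied. Assumption 3.1 holds with $m=(0,0)$ and $M=(2,2)$. For $w=(2,3)$ the algorithm passes through the doors
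$$\langle(-1,-1),(0,-1)\rangle,\qquad\langle(0,-1),(0,0)\rangle,\qquad\langle(0,0),(1,0)\rangle,$$
and stops in the next room, whose new vertex $(1,1)$ is the zero point.

The labels need not be inspected in advance to choose $w$. A proper subspace contains at most $n-1$ vectors of the form $(1,\varepsilon,\dots,\varepsilon^{n-1})$, so this vector is a valid choice for all sufficiently small $\varepsilon>0$. Treating $\varepsilon$ symbolically gives the usual lexicographic ratio test. The algorithm does use the bounds $m$ and $M$, whereas that of [12] can start at any interior lattice point of $C$ without knowing them. This difference does not affect the existence theorem, and we make no claim about relative efficiency.

## 4 Discrete complementarity problems

Lemma 2.4 assumes nothing about $f$, so it also gives Theorem 5.2 of [12] without any change in the algorithm. Write $I(x,y)=\{i\mid x_i>0\text{ or }y_i>0\}$.

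**Theorem 4.1** *Let $\mathcal T$ be an integral triangulation and let $f:\mathbb Z^n_+\to\mathbb R^n$. Suppose that any vertices $x,y$ of a simplex of $\mathcal T$ in $\mathbb R^n_+$ satisfy*
$$f_i(x)f_i(y)\ge0\ \text{ for } i\notin I(x,y),\qquad \sum_{i\in I(x,y)}f_i(x)f_i(y)\ge0.\tag{4.1}$$
*Suppose also that there is a vector $M\in\mathbb Z^n$ with positive components such that $f_i(x)\ge0$ for all $i$ and all $x\in\mathbb Z^n_+$ with $x\le M$ and $x_i=M_i$. Then some $x\in\mathbb Z^n_+$ satisfies $f(x)\ge0$ and $x\cdot f(x)=0$.*

**Proof:** Apply Lemma 2.4 to $-f$ with $m=0$, and put $v=\sum_{y\in S}\mu_yf(y)$. The set $S$ spans a face of the triangulation of $C$, so (4.1) applies to its points. If $v_i<0$, then $y_i=M_i$ on $S$ by (2.2), and the boundary condition gives $v_i\ge0$, a contradiction. So $v\ge0$. Let $J=\{i\mid y_i>0\text{ for some }y\in S\}$. By (2.2), $v_i=0$ for $i\in J$.

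Fix $x\in S$. For $i\notin J$ we have $x_i=0$. We also have $f_i(x)\ge0$, since otherwise (4.1) would give $f_i\le0$ on $S$ and hence $v_i<0$. Finally, $J$ contains $I(x,y)$ for every $y\in S$, so the two parts of (4.1) together yield
$$0=\sum_{i\in J}v_if_i(x)=\sum_{y\in S}\mu_y\sum_{i\in J}f_i(y)f_i(x)\ \ge\ \mu_x\sum_{i\in J}f_i(x)^2.$$
Thus $f_i(x)=0$ for $i\in J$, and $x$ is a solution. $\square$

## References

[1] Chen, X., Deng, X., 2009. A simplicial approach for discrete fixed point theorems, *Algorithmica* **53**, 250-262.

[2] Eaves, B.C., 1971. On the basic theorem of complementarity, *Mathematical Programming* **1**, 68-75.

[3] Eaves, B.C., Scarf, H., 1976. The solution of systems of piecewise linear equations, *Mathematics of Operations Research* **1**, 1-27.

[4] Freund, R.M., 1989. Combinatorial analogs of Brouwer's fixed-point theorem on a bounded polyhedron, *Journal of Combinatorial Theory, Series B* **47**, 192-219.

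[5] Hartman, P., Stampacchia, G., 1966. On some non-linear elliptic differential-functional equations, *Acta Mathematica* **115**, 271-310.

[6] Hirsch, M.W., 1963. A proof of the nonretractibility of a cell onto its boundary, *Proceedings of the American Mathematical Society* **14**, 364-365.

[7] Iimura, T., 2003. A discrete fixed point theorem and its applications, *Journal of Mathematical Economics* **39**, 725-742.

[8] Iimura, T., Murota, K., Tamura, A., 2005. Discrete fixed point theorem reconsidered, *Journal of Mathematical Economics* **41**, 1030-1036.

[9] Kuhn, H.W., 1968. Simplicial approximation of fixed points, *Proceedings of the National Academy of Sciences* **61**, 1238-1242.

[10] Laan, G. van der, Talman, A.J.J., Yang, Z., 2001. Existence of balanced simplices on polytopes, *Journal of Combinatorial Theory, Series A* **96**, 288-302.

[11] Laan, G. van der, Talman, A.J.J., Yang, Z., 2006. Solving discrete zero point problems, *Mathematical Programming* **108**, 127-134.

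[12] Laan, G. van der, Talman, A.J.J., Yang, Z., 2007. A vector labeling method for solving discrete zero point and complementarity problems, *SIAM Journal on Optimization* **18**, 290-308.

[13] Laan, G. van der, Talman, A.J.J., Yang, Z., 2011. Solving discrete systems of nonlinear equations, *European Journal of Operational Research* **214**, 493-500.

[14] Lemke, C.E., Howson, J.T., 1964. Equilibrium points of bimatrix games, *Journal of the Society for Industrial and Applied Mathematics* **12**, 413-423.

[15] Murota, K., 2016. Discrete convex analysis: a tool for economics and game theory, *Journal of Mechanism and Institution Design* **1**, 151-273; also arXiv:2212.03598.

[16] Robinson, S.M., 1992. Normal maps induced by linear transformations, *Mathematics of Operations Research* **17**, 691-714.

[17] Scarf, H., 1967. The approximation of fixed points of a continuous mapping, *SIAM Journal on Applied Mathematics* **15**, 1328-1343.

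[18] Yang, Z., 2009. Discrete fixed point analysis and its applications, *Journal of Fixed Point Theory and Applications* **6**, 351-371.
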